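\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Regret for LLM Selection in a Pipeline of Subtasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When large language models (LLMs) are chained into a pipeline, the model picked for one subtask writes the prompt for the next. Atalar, Zhang and Joe-Wong model the resulting selection problem as a sequential bandit. For $K$ subtasks and $T$ queries they state a regret bound of $\tilde O(K\deff\sqrt T)$, where $\deff$ is the effective dimension of the neural tangent kernel. Their proof assumes that outputs are aligned with rewards, and it needs the best LLM for each subtask to be the best for the whole pipeline. It also hides a propagation factor that can be exponential in $K$. We remove both requirements and give a polynomial-time algorithm with regret $\tilde O(K\sqrt{N\deff T}+\Lambda N\deff)$, where $N$ is the number of LLMs and $\Lambda$ measures propagation. The dependence on $\deff$ falls to a square root, and propagation no longer multiplies $\sqrt T$. We use only the Lipschitz conditions of the original model, and queries may be chosen adaptively. A lower bound matches both terms up to logarithmic factors. The square-root rate also extends to LLMs with random outputs.
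\keywords{online LLM selection \and effective dimension \and minimax regret.}
\end{abstract}

\section{Introduction}
Agentic systems often answer a query in several steps and may call a different LLM at each one. A clinical assistant, for instance, may condense a record with one model and diagnose from the condensed text with another. A cheap summarizer can score well on its own step and still drop the finding that the diagnosis depends on. This raises the question: \textbf{How quickly can one learn to choose the LLMs that are best for the pipeline as a whole?}

Atalar, Zhang and Joe-Wong~\cite{atalar} formalize this question by measuring regret against an oracle that picks the best sequence of LLMs for each query. Their Sequential Bandits algorithm runs a neural upper confidence bound (UCB) rule at each subtask, and their main theorem states regret $\tilde O(K\deff\sqrt T)$.

\textbf{Research Challenges.} Three difficulties remain. First, the maps from prompts to outputs are unknown, and a rule that looks at one subtask at a time never learns them. The proof in~\cite{atalar} assumes instead that the distance between two outputs is at most $C_{\mathrm{align}}$ times the difference of their net rewards. It also identifies the LLM that is best for the current subtask with the oracle's choice. When these differ, stagewise selection can have linear regret (Proposition~\ref{prop:greedy}). Second, each estimation error is multiplied by a Lipschitz constant of the remaining pipeline, which can be exponential in $K$. Third, a bound of order $\deff\sqrt T$ says nothing once $\deff\ge\sqrt T$.

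We address all three through the roughness of the ReLU neural tangent kernel (NTK). Its effective dimension can be small only if most prompts have many close predecessors. One close predecessor reveals approximately what an LLM will output, and many of them average out the reward noise. Only the distances to these predecessors are amplified by the pipeline. The noise is not.

Our \textbf{contributions} are the following.
\begin{itemize}
\item We \textbf{prove} regret $\tilde O(K\sqrt{N\deff T}+\Lambda N\deff)$ against the pipeline oracle (Theorem~\ref{thm:main}). There is no alignment condition, no assumption that rewards lie in a reproducing kernel Hilbert space (RKHS), and no explicit dependence on the embedding dimension.
\item We give a \textbf{matching lower bound} for every fixed Lipschitz constant $L_o\ge1$ of the output maps (Theorem~\ref{thm:lower}). It holds even for rewards of bounded RKHS norm.
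\item We \textbf{extend} the $\sqrt{\deff T}$ rate to random LLM outputs, at an extra cost polynomial in $K$ (Theorem~\ref{thm:random}).
\end{itemize}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:form} sets up the model. The algorithm is in Sec.~\ref{sec:alg} and its guarantees are in Sec.~\ref{sec:theory}. Sec.~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Related Work}\label{sec:related}
\textbf{Online LLM Selection.} The closest work is~\cite{atalar}, whose model and benchmark we adopt. Later work studies cascades~\cite{belloni} or treats an entire workflow as one arm~\cite{sun}. Hua et al.~\cite{hua} point out that optimizing each step separately is in general insufficient.

\textbf{Neural and Kernel Bandits.} NeuralUCB~\cite{zhou} has regret $\tilde O(\deff\sqrt T)$ for a single subtask. The rate $\tilde O(\sqrt{\deff T})$ is known for contexts that do not adapt to the learner~\cite{valko,kassraie,salgia}. Jin~\cite{tjin} recently determined the rate for linear bandits with adaptive contexts, up to logarithms. Running such an algorithm at each subtask does not solve the pipeline problem, because Proposition~\ref{prop:greedy} applies to all of them.

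\textbf{Reinforcement Learning.} A pipeline is an episodic control problem. The kernel and neural bounds of~\cite{kovi} require closure under Bellman updates and are at least linear in the effective dimension. The minimax rates of Hu and Simchi-Levi~\cite{hu} require transition densities, which deterministic outputs do not have. Lipschitz dynamics are treated in~\cite{yang,song,touati,domingues,sinclair}, with bounds in terms of covering or zooming numbers. Sec.~\ref{sec:theory} shows that our bound implies the usual covering rate and can be polynomially smaller. Exponential dependence on the horizon is known to be unavoidable for Lipschitz dynamics~\cite{maran}. In our bound it appears only in the additive term.

\textbf{Sources of Our Techniques.} Planning with Lipschitz upper envelopes comes from Yang, Ni and Wang~\cite{yang}, who assume noiseless rewards. Nearest-neighbor confidence bounds appear in~\cite{reeve}. Our kernel estimates draw on the similarity of the NTK to the Laplace kernel~\cite{geifman,chenxu}, on the use of high-degree terms to bound NTK eigenvalues~\cite{nguyen}, and on local nondeterminism of Gaussian fields~\cite{pitt}. Our neighborhood radii and clustering rule are modeled on facility location~\cite{mettu,meyerson}. Theorem~\ref{thm:random} adapts the Q-learning analysis of~\cite{cjin} and its metric versions~\cite{song,touati}. Two of our three lower-bound instances adapt constructions from~\cite{auer} and~\cite{wen,yang}.

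\section{Problem Formulation}\label{sec:form}
\textbf{Bandit Formulation.} Subtask $i\in[K]$ has $N_i\le N$ candidate LLMs, and there are $T\ge\max\{N,2\}$ rounds. The contexts (prompt embeddings) of subtask $i$ form a set $\mathcal X_i$ in a Euclidean space of any dimension. As in~\cite{zhou}, they are unit vectors.

In round $t$ a query $\x_{t,1}\in\mathcal X_1$ arrives, and it may depend on all earlier rounds. At subtask $i$ the learner sees $\x_{t,i}$ and chooses $a_{t,i}\in[N_i]$. If $i<K$, the next context is $\x_{t,i+1}=o_i(\x_{t,i},a_{t,i})\in\mathcal X_{i+1}$. The \textbf{net reward} is $n_i=h_i-\alpha_ic_i$, that is, quality minus weighted cost. At the end of the round the learner observes
\[
y_{t,i}=n_i(\x_{t,i},a_{t,i})+\xi_{t,i},\qquad i\in[K].
\]
Let $\mathcal F_{t,i}$ be generated by the earlier rounds and by $(\x_{t,j},a_{t,j})_{j\le i}$. Given $\mathcal F_{t,i}$, the noise $\xi_{t,i}$ is centered and $Q$-sub-Gaussian. The functions $n_i$ and $o_i$ are unknown.

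\textbf{Regularity.} We normalize $|n_i|\le1$ and assume, for all $i,a,\x,\x'$,
\begin{equation}\label{eq:lip}
\begin{aligned}
|n_i(\x,a)-n_i(\x',a)|&\le L_n\|\x-\x'\|,\\
\|o_i(\x,a)-o_i(\x',a)\|&\le L_o\|\x-\x'\|.
\end{aligned}
\end{equation}
These follow from the hypotheses of~\cite[Lemma 3]{atalar}, with $L_n=L_h+\max_i\alpha_iL_c$. The \textbf{propagation constants} are
\[
\Lambda_{K+1}=0,\qquad \Lambda_i=L_n+L_o\Lambda_{i+1}=L_n\sum_{j=0}^{K-i}L_o^j,\qquad \Lambda=\sum_{i=1}^K\Lambda_i .
\]

\textbf{Effective Dimension.} As in~\cite{atalar}, consider ReLU networks of depth $D\ge3$. For $u\in[-1,1]$ let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Both equal $1$ at $u=1$. Define
\[
\Sigma_1=\Theta_1=u,\quad \Sigma_{l+1}=\kappa_1(\Sigma_l),\quad \Theta_{l+1}=\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1},\quad H=\tfrac12(\Theta_D+\Sigma_D).
\]
The NTK of~\cite[Definition 4.1]{zhou} is $H(\langle\x,\x'\rangle)$. For a finite sequence $X$ with NTK Gram matrix $\mathbf H_X$, and for $\lambda\ge1$, put $\Gamma_\lambda(X)=\log\det(\mathbf I+\mathbf H_X/\lambda)$.

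Let $X_{i,a}$ list the contexts on which the learner ran LLM $a$ at subtask $i$. With $\ell=\log(8T)$, set
\[
\deff=\max\Big\{1,\ \max_{i,a}\frac{\Gamma_\lambda(X_{i,a})}{\log(1+TN/\lambda)}\Big\},\qquad
\Gamma_i=\sum_{a\in[N_i]}\big(\Gamma_\lambda(X_{i,a})+\ell\big).
\]
Then $\Gamma_i=\tilde O(N\deff)$. Including contexts of unplayed LLMs, or the cost model as in~\cite{atalar}, can only increase $\deff$. The notation $\tilde O$ hides logarithms of $T,K,N,1/\delta$ and treats $Q,D$ and, unless we tune it, $\lambda$ as constants.

\textbf{Problem Objective.} Let $V_i(\x)=\max_a[n_i(\x,a)+V_{i+1}(o_i(\x,a))]$. Here and below, value terms with index $K+1$ are zero. The \textbf{regret} against the pipeline oracle is
\[
R_T=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=V_1(\x_{t,1})-\sum_{i=1}^Kn_i(\x_{t,i},a_{t,i}).
\]

\section{Lookahead Bandits Algorithm}\label{sec:alg}
Lookahead Bandits (Algorithm~\ref{alg:main}) scores an LLM by adding two optimistic estimates, one for its own net reward and one for the value of its output to the remaining subtasks. Fix $\delta\in(0,1)$ and let
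\[
\mathcal R=\{2^{1-j}:0\le j\le\lceil\log_2T\rceil\},\qquad \iota=\log(2KT^2|\mathcal R|/\delta).
\]
For a past round $s<t$ and a radius $\rho\in\mathcal R$, define the group
\[
B_{t,i}(s,\rho)=\{s':\ s\le s'<t,\ a_{s',i}=a_{s,i},\ \|\x_{s',i}-\x_{s,i}\|\le\rho\},
\]
and let $\bar y_{t,i}(s,\rho)$ be the mean of $y_{s',i}$ over it. With $s$ ranging over the rounds $s<t$ such that $a_{s,i}=a$, set
\begin{align}
\bar n_{t,i}(\x,a)&=\min_{s,\rho}\Big\{\bar y_{t,i}(s,\rho)+Q\sqrt{\tfrac{2\iota}{|B_{t,i}(s,\rho)|}}+L_n\big(\rho+\|\x-\x_{s,i}\|\big)\Big\},\label{eq:nbar}\\
\bar W_{t,i}(\x,a)&=\min_s\big\{\bar V_{t,i+1}(\x_{s,i+1})+L_o\Lambda_{i+1}\|\x-\x_{s,i}\|\big\},\label{eq:wbar}\\
\bar V_{t,i}(\x)&=\max_a\big\{\bar n_{t,i}(\x,a)+\bar W_{t,i}(\x,a)\big\}.\label{eq:vbar}
\end{align}
In particular $\bar W_{t,K}=0$.

\begin{algorithm}[t]
\caption{Lookahead Bandits}\label{alg:main}
\begin{algorithmic}[1]
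\STATE Input: $T$, $\delta$, $Q$, $L_n$, $L_o$
\STATE In rounds $t=1,\dots,N$, choose $a_{t,i}=\min\{t,N_i\}$ and store all observations
\FOR{$t=N+1,\dots,T$}
\STATE For $i=K,\dots,2$, evaluate $\bar V_{t,i}$ at the stored contexts using \eqref{eq:nbar}--\eqref{eq:vbar}
\FOR{$i=1,\dots,K$}
\STATE Observe $\x_{t,i}$ and run $a_{t,i}\in\arg\max_a\{\bar n_{t,i}(\x_{t,i},a)+\bar W_{t,i}(\x_{t,i},a)\}$
\ENDFOR
\STATE Store $(\x_{t,i},a_{t,i},y_{t,i})_{i\in[K]}$ and update the group sizes and means
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Handling Adaptive Contexts.} Downstream prompts depend on past noise even when the queries do not. An average over the nearest neighbors of the current prompt may therefore be biased. A group avoids this because it contains only rounds from $s$ onward, so membership is settled before the corresponding noise is drawn.

\textbf{Differences from Sequential Bandits.} The feedback and the $K$ LLM calls per round are the same as in~\cite{atalar}. No network is trained, and the NTK appears only in the analysis. Given the pairwise distances, a round takes $O(KT^2)$ operations. The algorithm needs upper bounds on $L_n$ and $L_o$ in place of RKHS norm bounds. These enter only the additive term of the regret bound.

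\section{Theoretical Results}\label{sec:theory}
We first compare the NTK with Euclidean distance (Lemma~\ref{lem:ntk}) and deduce that small effective dimension forces crowded neighborhoods (Lemma~\ref{lem:pot}). These neighborhoods control the reward estimates (Lemma~\ref{lem:conf}) and the regret of each round (Lemma~\ref{lem:round}). Summing over rounds gives Theorem~\ref{thm:main}.

Write $f\sqsupseteq g$ if $f-g$ is a power series in $u$ with nonnegative, summable coefficients. If $f\sqsupseteq0$, then $|f|\le f(1)$ on $[-1,1]$, and $f(\langle\x,\x'\rangle)$ is a positive semidefinite kernel by the Schur product theorem.

\begin{lemma}[NTK and Distance]\label{lem:ntk}
Let $\Psi(u)=1-\sqrt{(1-u)/2}$.
\begin{enumerate}
\item[(a)] $H\sqsupseteq G\Psi/28$ for some $G\sqsupseteq0$ with $G(1)=1$.
\item[(b)] For unit vectors, $\|\x-\x'\|/56\le H(1)-H(\langle\x,\x'\rangle)\le D^2\|\x-\x'\|$.
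\item[(c)] Let $X=(\x_t)$ consist of at most $T$ unit vectors, with $\x_t$ within distance $\rho_t$ of one of $M$ fixed unit vectors. Then $\Gamma_\lambda(X)\le M\log(1+2DT)+4D^2\lambda^{-1}\sum_t\rho_t$.
\end{enumerate}
\end{lemma}

Let $\mu=\lambda\sqrt\ell$. For a sequence $X=(\x_t)$ of at most $T$ unit vectors, let $r_{t,k}$ be the distance from $\x_t$ to its $k$-th nearest predecessor. Define the \textbf{weights}
\[
w_1=1,\qquad w_t=\min_{1\le k<t}\max\Big\{\frac1k,\frac{r_{t,k}}{2\mu}\Big\}\quad(t\ge2).
\]
Then $1/T\le w_t\le1$. For $t\ge2$, at least $1/w_t$ predecessors lie within distance $2\mu w_t$ of $\x_t$.

\begin{lemma}[Neighborhood Potential]\label{lem:pot}
For every such sequence, $\sum_tw_t\le59\,\Gamma_\lambda(X)+\ell$.
\end{lemma}

Let $w_{t,i}$ be the weight of $\x_{t,i}$ in the sequence $X_{i,a_{t,i}}$. Summing Lemma~\ref{lem:pot} over the LLMs gives, on every run,
\begin{equation}\label{eq:sumw}
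\sum_{t=1}^Tw_{t,i}\le59\,\Gamma_i .
\end{equation}

\begin{lemma}[Net Reward Confidence Bound]\label{lem:conf}
There is an event of probability at least $1-\delta$, not depending on $\lambda$ or $D$, on which the following holds for all $t>N$ and all $i$. We have $\bar n_{t,i}\ge n_i$ everywhere, and
\[
\bar n_{t,i}(\x_{t,i},a_{t,i})-n_i(\x_{t,i},a_{t,i})\le2Q\sqrt{2\iota w_{t,i}}+20\mu L_nw_{t,i}.
\]
\end{lemma}

\begin{lemma}[Single-Round Pipeline Regret]\label{lem:round}
On the same event, for all $t>N$,
\[
\mathrm{reg}_t\le\sum_{i=1}^K2Q\sqrt{2\iota w_{t,i}}+\sum_{i=1}^K20\mu\Lambda_iw_{t,i}.
\]
\end{lemma}

\begin{theorem}[Regret without alignment]\label{thm:main}
Assume \eqref{eq:lip}. With probability at least $1-\delta$, simultaneously for all $\lambda\ge1$ and $D\ge3$, Lookahead Bandits satisfies
\[
R_T\le2KN+\sum_{i=1}^K\Big(22\,Q\sqrt{\iota\,T\,\Gamma_i}+1180\,\lambda\sqrt\ell\,\Lambda_i\Gamma_i\Big).
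\]
In particular,
\[
R_T=\tilde O\big(K\sqrt{N\deff T}+\Lambda N\deff\big).
\]
If, on every query, each suboptimal sequence of LLMs loses at least $\Delta>0$, then on the same event $R_T=\tilde O\big(KN+(K^2/\Delta+\Lambda)N\deff\big)$.
\end{theorem}

\textbf{Comparison with Sequential Bandits.} The bound in~\cite{atalar} suppresses $N$ and the propagation constants. Under that convention ours reads $\tilde O(K\sqrt{\deff T})$, because $\deff=O(T)$. With the propagation factor displayed, the bound derived there is $\tilde O((1+C_{\mathrm{align}}\Lambda_2)K\deff\sqrt T)$. The next statement shows that a change of algorithm is necessary.

\begin{proposition}[Stagewise selection]\label{prop:greedy}
There is an instance with $K=N=2$ and two contexts that satisfies \eqref{eq:lip} and the alignment condition, and on which every algorithm has $R_T=T/2-M_T$. Here $M_T=\sum_t[\max_an_1(\x_{t,1},a)-n_1(\x_{t,1},a_{t,1})]$ is the regret of the first subtask alone.
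\end{proposition}

Any rule with $M_T=o(T)$ therefore has linear pipeline regret, and $M_T=o(T)$ is what summing~\cite[Lemma 4]{atalar} gives for Sequential Bandits. The proof of the theorem there uses one symbol for the maximizer of $n_i$ and for the maximizer in the definition of $V_i$. That step requires the two to agree.

\textbf{Comparison with Covering Bounds.} Suppose each $\mathcal X_i$ is covered by $M$ balls of radius $\varepsilon$ centered at unit vectors. Take $\lambda=\max\{1,\varepsilon T/(NM)\}$. Lemma~\ref{lem:ntk}(c) gives $\Gamma_i=\tilde O(NM)$, so
\[
R_T=\tilde O\big(K\sqrt{NMT}+\Lambda(NM+\varepsilon T)\big).
\]
For $M=O(\varepsilon^{-p})$ this yields the familiar rate $T^{(p+1)/(p+2)}$, without knowledge of $p$.

Theorem~\ref{thm:main} can be much smaller than this covering bound. Let $\e_0,\e_1,\dots$ be orthonormal, let $o_i(\x,a)=\x$, and let query $t$ be $\cos(1/t)\e_0+\sin(1/t)\e_t$. Then $M=\Omega(\min\{T,1/\varepsilon\})$, so $\sqrt{MT}+\varepsilon T=\Omega(T^{2/3})$ for every $\varepsilon$. Lemma~\ref{lem:ntk}(c) with the single center $\e_0$ gives $\deff=O(1)$, so our bound grows as $\tilde O(\sqrt T)$.

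\begin{theorem}[Lower bound]\label{thm:lower}
Let $K,N\ge2$, $d\ge1$ and $T\ge Nd^2$ be integers. Let $L_o\ge1$ and $L_n=Q=\lambda=1$. For every algorithm there is an instance satisfying \eqref{eq:lip} on which
\[
\E R_T\ge\tfrac1{100}\Big(K\sqrt{NdT}+\min\{(\Lambda_1+K^2)Nd,\ T\}\Big).
\]
Its queries are fixed in advance, and each $n_i(\cdot,a)$ extends to a function of norm at most $8$ in the RKHS of the NTK. On every run $\Gamma_i\le C_DNd\,\ell$ for all $i$, where $C_D$ depends only on $D$.
\end{theorem}

The last condition says that the effective dimension averaged over the LLMs is $O(d)$. The explicit bound in Theorem~\ref{thm:main} depends only on this average. We have $\Lambda\le K^2$ if $L_o=1$, and $\Lambda\le\frac{L_o}{L_o-1}\Lambda_1$ if $L_o>1$. Take $\delta=1/T$ in Theorem~\ref{thm:main}. Then, for each fixed $L_o\ge1$ and all $T\ge Nd\max\{d,\Lambda\}$, the minimax regret of this class is
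\[
\tilde\Theta\big(K\sqrt{NdT}+\Lambda Nd\big).
\]

\textbf{Random Outputs.} Suppose now that, given $\mathcal F_{t,i}$, the context $\x_{t,i+1}$ has an unknown law $P_i(\cdot\mid\x_{t,i},a_{t,i})$. Replace the second condition in \eqref{eq:lip} by the requirement that $\x\mapsto P_i(\cdot\mid\x,a)$ be $L_o$-Lipschitz in the $1$-Wasserstein distance. Define $R_T$ as before, using
\[
A_i(\x,a)=n_i(\x,a)+\int V_{i+1}\,dP_i(\cdot\mid\x,a),\qquad V_i(\x)=\max_aA_i(\x,a).
\]

\begin{theorem}[Random outputs]\label{thm:random}
For each $\lambda\ge1$ there is a polynomial-time algorithm such that, with probability at least $1-2\delta$ and for an absolute constant $C$,
\[
R_T\le C\sum_{i=1}^K\Big((Q+K)\sqrt{K\iota T\Gamma_i}+\lambda\sqrt\ell\,\Lambda_i\Gamma_i\Big)
=\tilde O\big(K^{5/2}\sqrt{N\deff T}+\Lambda N\deff\big).
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}
The effective dimension used to measure the cost of learning rewards also bounds the cost of learning how LLMs affect later subtasks. As a result, competing with the pipeline oracle costs as much as $K$ separate contextual bandits plus an additive propagation term, and both parts are necessary. Our lower bound does not cover $L_o<1$, and we do not claim that the power of $K$ in Theorem~\ref{thm:random} is optimal. The results are theoretical, and an empirical comparison remains to be done.

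\section{Appendix}
\subsection{Proofs}
We use two standard facts. First, let $p_j=\binom{2j}j4^{-j}$, and for $j\ge1$ let $\gamma_j=p_{j-1}-p_j=p_j/(2j-1)$. The sequence $p_j$ decreases to zero. Since $p_j\sqrt j$ increases, $p_j\ge1/(2\sqrt j)$ for $j\ge1$. Moreover,
\begin{equation}\label{eq:series}
1-\sqrt{1-z}=\sum_{j\ge1}\gamma_jz^j,\qquad \sum_{j>m}\gamma_j=p_m,\qquad u\arcsin u=\sum_{j\ge1}\frac{p_{j-1}}{2j-1}u^{2j}.
\end{equation}
Second, let $\zeta_t$ be conditionally $\sigma$-sub-Gaussian martingale differences, and let $\beta_t$ be predictable with $\sum_t\beta_t^2\le v$ for a constant $v$. The exponential supermartingale bound gives
\begin{equation}\label{eq:azuma}
\Pr\Big(\Big|\sum_t\beta_t\zeta_t\Big|>\sigma\sqrt{2v\iota}\Big)\le2e^{-\iota}.
\end{equation}

\begin{proof}(Lemma~\ref{lem:ntk})\\
(a) The functions $\kappa_0,\kappa_1,\Sigma_l,\Theta_l$ are all $\sqsupseteq0$, and $\kappa_1\sqsupseteq\frac1\pi+\frac u2$. Hence
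\[
\Theta_2=u\kappa_0+\kappa_1\sqsupseteq\frac{1+u\arcsin u}\pi,\qquad
\kappa_0(\Sigma_2)\sqsupseteq\frac12+\frac{\kappa_1}\pi\sqsupseteq\frac{1+u}{2\pi}.
\]
Let $G=\prod_{l=3}^{D-1}\kappa_0(\Sigma_l)$, with $G=1$ if $D=3$. Then $G\sqsupseteq0$ and $G(1)=1$, and the recursion gives
\[
H\sqsupseteq\tfrac12\Theta_2\,\kappa_0(\Sigma_2)\,G\sqsupseteq\frac{G}{4\pi^2}(1+u)(1+u\arcsin u).
\]
In $(1+u)(1+u\arcsin u)$, the coefficient of $u^k$ is $1$ for $k\le1$. For $k\ge2$ it is $p_{j-1}/(2j-1)\ge\gamma_k$, where $j=\lfloor k/2\rfloor$. This series therefore dominates $\sqrt2\,\Psi=(\sqrt2-1)+\sum_{k\ge1}\gamma_ku^k$. Finally, $\sqrt2/(4\pi^2)>1/28$.

(b) Let $u=\langle\x,\x'\rangle$ and $r=\|\x-\x'\|$, so that $\Psi(u)=1-r/2\ge0$. By (a), the function $H-G\Psi/28$ is largest at $1$. Thus
\[
H(1)-H(u)\ge\frac{1-G(u)\Psi(u)}{28}\ge\frac r{56}.
\]
For the upper bound, $\kappa_1(v)\ge v$ because $\kappa_1(1)=1$ and $\kappa_1'\le1$. So $u\le\Sigma_l\le1$. It follows that $1-\Sigma_l\le r^2/2\le r$ and $1-\kappa_0(\Sigma_l)\le\arccos(u)/\pi\le r$. Unrolling the recursion gives
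\[
2H=\Sigma_D+\sum_{l=1}^D\Sigma_l\prod_{j=l}^{D-1}\kappa_0(\Sigma_j).
\]
This is a sum of $D+1$ products of at most $D$ factors, each in $[-1,1]$ and within $r$ of $1$. Hence $H(1)=(D+1)/2\le D$ and $H(1)-H(u)\le D^2r$.

(c) Let $\Phi$ be a feature map of the NTK, and let $\z_t$ be the center assigned to $\x_t$. By (b), $\|\Phi(\x_t)-\Phi(\z_t)\|^2\le2D^2\rho_t$. Let $\mathbf A$ and $\mathbf E$ be the Gram matrices of the vectors $\Phi(\z_t)$ and $\Phi(\x_t)-\Phi(\z_t)$, respectively. Then $\mathbf H_X\preceq2\mathbf A+2\mathbf E$. By monotonicity and concavity of $\log\det$,
\[
\Gamma_\lambda(X)\le\log\det(\mathbf I+2\mathbf A/\lambda)+2\operatorname{tr}(\mathbf E)/\lambda.
\]
The matrix $\mathbf A$ has rank at most $M$ and trace at most $DT$, which proves the claim.\qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:pot})\\
By Schur complements, $\Gamma_\lambda(X)=\sum_t\log(1+\sigma_t^2/\lambda)$, where
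\begin{equation}\label{eq:var}
\sigma_t^2=\min_{\mathbf b\in\mathbb R^{t-1}}\Big\{\Big\|\Phi(\x_t)-\sum_{s<t}b_s\Phi(\x_s)\Big\|^2+\lambda\|\mathbf b\|^2\Big\}.
\end{equation}
For $t\ge2$, taking $k=t-1$ shows $w_t\le\max\{1/(t-1),1/\mu\}$. So $w_t>1/\mu$ implies $w_t\le1/(t-1)$. These indices, together with $t=1$, contribute at most $2+\log T\le\ell$ to the sum. It remains to prove $w_t\le59\log(1+\sigma_t^2/\lambda)$ when $t\ge2$ and $r:=2\mu w_t\le2$.

\emph{A localized part of the kernel.} Let $m=\lceil2\ell/r^2\rceil$. Since $2\ell/r^2\ge1$, we have $m\le4\ell/r^2$. Define
\[
\phi(u)=\frac{G(u)}{28}\sum_{j>m}\gamma_j\Big(\frac{1+u}2\Big)^j,\qquad \tau=\phi(1)=\frac{p_m}{28}\ge\frac r{112\sqrt\ell}.
\]
By \eqref{eq:series}, $\Psi(u)=\sum_{j\ge1}\gamma_j(\frac{1+u}2)^j$, so $H\sqsupseteq\phi\sqsupseteq0$. For $s<t$ put $v_s=\phi(\langle\x_s,\x_t\rangle)/\tau$. Since $(1+\langle\x_s,\x_t\rangle)/2=1-\|\x_s-\x_t\|^2/4$ and $|G|\le1$,
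\[
v_s^2\le\exp\big(-m\|\x_s-\x_t\|^2/2\big).
\]
This is at most $1/T$ whenever $\|\x_s-\x_t\|\ge r$. Let $k$ be the number of predecessors at distance strictly less than $r$. Then $k\le1/w_t$, since otherwise $\max\{1/k,r_{t,k}/(2\mu)\}<w_t$. Therefore $\|\mathbf v\|^2\le1/w_t+1$.

\emph{Bounding the variance.} Replacing $\Phi$ in \eqref{eq:var} by a feature map of $\phi$ can only decrease the squared norm. So can projecting onto the feature of $\x_t$, whose squared length is $\tau$. Thus
\[
\sigma_t^2\ge\min_{\mathbf b}\big\{\tau(1-\langle\mathbf b,\mathbf v\rangle)^2+\lambda\|\mathbf b\|^2\big\}\ge\Big(\frac1\tau+\frac{\|\mathbf v\|^2}\lambda\Big)^{-1}.
\]
The last step is Cauchy--Schwarz applied to $1=(1-\langle\mathbf b,\mathbf v\rangle)+\langle\mathbf b,\mathbf v\rangle$. Now $\lambda/\tau\le112\mu/r=56/w_t$, so $\lambda/\sigma_t^2\le57/w_t+1$. Hence
\[
\log(1+\sigma_t^2/\lambda)\ge\frac1{1+\lambda/\sigma_t^2}\ge\frac1{57/w_t+2}\ge\frac{w_t}{59},
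\]
as required.\qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:conf})\\
Fix $i\in[K]$, $s,k\in[T]$ and $\rho\in\mathcal R$. Let $\beta_t$ indicate that $t$ is among the first $k$ elements of $B_{T+1,i}(s,\rho)$. This indicator is $\mathcal F_{t,i}$-measurable, so \eqref{eq:azuma} applies to $\sum_t\beta_t\xi_{t,i}$ with $v=k$. By a union bound, with probability at least $1-\delta$, the mean noise in every group $B$ at every time has absolute value at most $Q\sqrt{2\iota/|B|}$. On this event, for all $\x\in\mathcal X_i$,
\begin{equation}\label{eq:group}
|\bar y_{t,i}(s,\rho)-n_i(\x,a_{s,i})|\le Q\sqrt{\tfrac{2\iota}{|B_{t,i}(s,\rho)|}}+L_n\big(\rho+\|\x-\x_{s,i}\|\big).
\end{equation}
This proves $\bar n_{t,i}\ge n_i$.

Now let $w=w_{t,i}$ and $r=2\mu w\ge2/T$. Since $t>N$, the LLM $a_{t,i}$ has been used before at subtask $i$. At least $1/w$ of those rounds had a context within $r$ of $\x_{t,i}$. Let $s$ be the earliest of them, and let $\rho$ be the smallest element of $\mathcal R$ with $\rho\ge\min\{2r,2\}$. All of these rounds belong to $B_{t,i}(s,\rho)$. Also $\rho\le4r$, because $\mathcal R$ is dyadic and $\min\mathcal R\le2/T$. Using this pair $(s,\rho)$ in \eqref{eq:nbar} and \eqref{eq:group}, the excess is at most $2Q\sqrt{2\iota w}+2L_n(4r+r)$. This is the stated bound.\qed
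\end{proof}

\begin{proof}(Lemma~\ref{lem:round})\\
Minima and maxima preserve Lipschitz constants. By \eqref{eq:nbar}--\eqref{eq:vbar}, $\bar V_{t,i}$ is therefore Lipschitz with constant $L_n+L_o\Lambda_{i+1}=\Lambda_i$. So $\x\mapsto\bar V_{t,i+1}(o_i(\x,a))$ is $L_o\Lambda_{i+1}$-Lipschitz. It equals $\bar V_{t,i+1}(\x_{s,i+1})$ at each $\x_{s,i}$ with $a_{s,i}=a$. Hence
\begin{equation}\label{eq:env}
0\le\bar W_{t,i}(\x,a)-\bar V_{t,i+1}(o_i(\x,a))\le2L_o\Lambda_{i+1}\min_{s<t:\,a_{s,i}=a}\|\x-\x_{s,i}\|.
\end{equation}
The left inequality and $\bar n_{t,i}\ge n_i$ give $\bar V_{t,i}\ge V_i$, by backward induction on $i$.

At $(\x_{t,i},a_{t,i})$, the minimum in \eqref{eq:env} is at most $2\mu w_{t,i}$. The chosen LLM attains the maximum in \eqref{eq:vbar}, so Lemma~\ref{lem:conf} yields
\[
\bar V_{t,i}(\x_{t,i})\le n_i(\x_{t,i},a_{t,i})+\bar V_{t,i+1}(\x_{t,i+1})+2Q\sqrt{2\iota w_{t,i}}+20\mu\Lambda_iw_{t,i}.
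\]
Sum over $i$ and use $V_1(\x_{t,1})\le\bar V_{t,1}(\x_{t,1})$.\qed
\end{proof}

\begin{proof}(Theorem~\ref{thm:main})\\
The first $N$ rounds cost at most $2KN$. For the other rounds, sum Lemma~\ref{lem:round}. By \eqref{eq:sumw} and Cauchy--Schwarz, $\sum_t\sqrt{w_{t,i}}\le\sqrt{59T\Gamma_i}$. The first bound follows because $2\sqrt{118}<22$ and $20\cdot59=1180$. Neither the algorithm nor the event of Lemma~\ref{lem:conf} depends on $\lambda$ or $D$, so the bound holds for all of them at once.

For the last claim, let $Y_t$ and $Y_t'$ be the first and second sums in Lemma~\ref{lem:round}. If $\mathrm{reg}_t>0$, then $\mathrm{reg}_t\ge\Delta$, and so $Y_t\le\mathrm{reg}_t/2+Y_t^2/(2\Delta)$. Therefore
\[
\mathrm{reg}_t\le\frac{Y_t^2}\Delta+2Y_t'\le\sum_{i=1}^K\Big(\frac{8KQ^2\iota}\Delta+40\mu\Lambda_i\Big)w_{t,i}.
\]
Summing with \eqref{eq:sumw} finishes the proof.\qed
\end{proof}

\begin{proof}(Proposition~\ref{prop:greedy})\\
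Every query is $\e_1$, costs are zero, and $o_1(\e_1,a)=\e_a$. Set
\[
n_1(\e_1,1)=\tfrac12,\qquad n_1(\e_1,2)=0,\qquad n_2(\e_1,\cdot)=0,\qquad n_2(\e_2,\cdot)=1.
\]
Then \eqref{eq:lip} holds with $L_n=L_o=1$, and alignment holds with $C_{\mathrm{align}}=2\sqrt2$. Choosing LLM $1$ at the first subtask adds $\frac12$ to $R_T$ and nothing to $M_T$. Choosing LLM $2$ does the reverse.\qed
\end{proof}

\begin{proof}(Theorem~\ref{thm:lower})\\
We construct three random families of instances. All have $N_i=N$, zero costs and independent standard Gaussian noise. Since $\mathrm{reg}_t\ge0$, we may discard rounds freely. Put $m=\lfloor T/d\rfloor$, so that $m\ge T/(2d)$ and $m\ge Nd$.

\emph{Family 1: noise.} Let $\mathcal X_i=\{\e_1,\dots,\e_d\}$ and $o_i(\x,a)=\x$, and let the queries cycle through $\e_1,\dots,\e_d$. Put $\epsilon=\frac14\sqrt{N/m}$ and $n_i(\e_j,a)=\epsilon\,\mathbf 1\{a=a^*_{i,j}\}$, where the $a^*_{i,j}$ are independent and uniform on $[N]$.

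Fix $(i,j)$ and all other hidden indices. Let $T_a$ count the uses of LLM $a$ at subtask $i$ during the first $m$ occurrences of query $\e_j$. Let $\E_a$ refer to the instance with $a^*_{i,j}=a$, and $\E_0$ to the instance with $n_i(\e_j,\cdot)=0$. The Kullback--Leibler divergence of the latter law relative to the former, up to the $m$-th occurrence, is $\epsilon^2\E_0T_a/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1N\sum_a\E_aT_a\le\frac mN+\frac{m\epsilon}2\sqrt{\frac mN}\le\frac{5m}8.
\]
Summing over $(i,j)$, the mean regret is at least $\frac38Kdm\epsilon\ge\frac1{16}K\sqrt{NdT}$.

\emph{Family 2: amplification.} Let $r=\min\{Nd/T,\ L_o^{-(K-1)}\}$. Query $t$ is
\[
\x_{t,1}=\sqrt{1-r^2/2}\;\e_0+(r/\sqrt2)\,\e_t.
\]
The queries are at mutual distance $r$, and each is within $r$ of $\e_0$. For $i\ge2$, let $\mathcal X_i=\{\mathbf g_i,\mathbf b_i\}$ consist of two unit vectors at distance $L_o^{i-1}r\le1$. Set $n_1=0$, $n_i(\mathbf g_i,\cdot)=L_o^{i-1}r$ and $n_i(\mathbf b_i,\cdot)=0$. Every LLM maps $\mathbf g_i$ to $\mathbf g_{i+1}$ and $\mathbf b_i$ to $\mathbf b_{i+1}$. For each query, one LLM chosen uniformly and independently outputs $\mathbf g_2$, and the others output $\mathbf b_2$.

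No query repeats, so the learner misses this LLM with probability at least $\frac12$ in each round. A miss costs $(\Lambda_1-1)r\ge\Lambda_1r/2$. Since $\Lambda_1\ge L_o^{K-1}$, the mean regret is at least $\frac14\min\{\Lambda_1Nd,T\}$.

\emph{Family 3: search, for $K\ge4$.} Each $\mathcal X_i$ consists of orthonormal vectors $\e_1,\dots,\e_d,\mathbf g,\mathbf b$, and the queries cycle as in Family 1. Every LLM leaves $\mathbf g$ and $\mathbf b$ unchanged. The net reward is $1$ at $\mathbf g$ and $0$ elsewhere. On input $\e_j$, LLM $N$ outputs $\e_j$ and the others output $\mathbf b$, except that one pair (subtask, LLM) outputs $\mathbf g$. This pair is uniform on $[\lfloor K/2\rfloor]\times[N-1]$, independently for each $j$.

There are $J\ge\max\{2,KN/6\}$ candidate pairs. A round with query $\e_j$ tests at most one of them and reveals nothing else about the hidden pair. Let $m'=\min\{m,\lfloor J/2\rfloor\}$. With probability at least $\frac12$, the first $m'$ such rounds all miss, and each miss costs at least $K/2$. As $\lfloor J/2\rfloor\ge KN/18$, the mean regret is at least $dm'K/4\ge\frac1{72}\min\{K^2Nd,T\}$. For $K\le3$ we have $K^2\le3\Lambda_1$, and Family 2 already gives this bound.

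\emph{Verifying the conditions.} In every family, each $\mathcal X_i$ is an equidistant set with some mutual distance $\rho\le\sqrt2$, and \eqref{eq:lip} is immediate. Inner products within $\mathcal X_i$ are nonnegative, so $H$ is nonnegative on them. By Lemma~\ref{lem:ntk}(b), the Gram matrix of $\mathcal X_i$ is then at least $(\rho/56)\mathbf I$. The minimum-norm extension of $n_i(\cdot,a)$ thus has squared norm at most
\[
\frac{56}\rho\sum_{\x\in\mathcal X_i}n_i(\x,a)^2\le56,
\]
where in Family 1 we use $d\epsilon^2\le1$.

For the first subtask of Family 2, Lemma~\ref{lem:ntk}(c) with center $\e_0$ gives $\sum_a\Gamma_\lambda(X_{1,a})\le N\log(1+2DT)+4D^2Tr$, and $Tr\le Nd$. Every other context set has at most $d+2$ points, so the same lemma applies with $\rho_t=0$. Hence $\Gamma_i\le C_DNd\,\ell$ on every run.

Finally, take the family with the largest mean regret and an instance in it whose expected regret is at least that mean. The theorem follows because $16+4+72\le100$.\qed
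\end{proof}

\begin{proof}(Theorem~\ref{thm:random})\\
By backward induction, $A_i(\cdot,a)$ and $V_i$ are $\Lambda_i$-Lipschitz and bounded by $K$ in absolute value.

\emph{Online clustering.} Process a sequence $(\x_t)$ with weights $w_t$ as follows, writing $r_t=2\mu w_t$. If an existing center lies within $3r_t$ of $\x_t$, then $\x_t$ joins the cluster of the nearest center. Otherwise it becomes the center and first member of a new cluster. We claim that there are at most $4\sum_tw_t$ clusters.

For a center $t\ge2$ let $S_t=\{s<t:\|\x_s-\x_t\|\le r_t\}$, so that $|S_t|w_t\ge1$. If $s\in S_t$, then the center of $\x_s$ is within $3r_s+r_t$ of $\x_t$, which forces $w_t<\frac32w_s$. If $s\in S_t\cap S_{t'}$ for centers $t<t'$, then $3r_{t'}<\|\x_t-\x_{t'}\|\le r_t+r_{t'}$, so $w_{t'}<w_t/2$. Hence the weights of the centers $t$ with $s\in S_t$ sum to at most $3w_s$. Summing over $s$, there are at most $1+3\sum_sw_s$ centers. Since $w_1=1$, the claim follows.

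Apply this rule to each $X_{i,a}$. Let $M_i$ be the total number of clusters at subtask $i$, and let $\rho_{t,i}$ be the distance from $\x_{t,i}$ to its center. By \eqref{eq:sumw},
\begin{equation}\label{eq:clusters}
M_i\le236\,\Gamma_i,\qquad \sum_t\rho_{t,i}\le354\,\mu\Gamma_i.
\end{equation}

\emph{The algorithm.} A cluster $c$ stores its center $\z_c$, its size $k_c$ and a value $v_c$. Let $b(k)=2(Q+K)\sqrt{K\iota/k}$ and $\eta_k=(K+1)/(K+k)$. In round $t$, choose $a_{t,i}$ to maximize $\bar A_{t,i}(\x_{t,i},\cdot)$, where
\[
\bar A_{t,i}(\x,a)=\min\Big\{K,\ \min_c\big[v_c+b(k_c)+\Lambda_i\|\x-\z_c\|\big]\Big\}.
\]
Here $c$ ranges over the current clusters of $(i,a)$, and an empty minimum is $+\infty$. In this proof $\bar V_{t,i}=\max_a\bar A_{t,i}(\cdot,a)$. After the round, if $\x_{t,i}$ becomes the $k$-th member of $c$, update
\[
v_c\leftarrow(1-\eta_k)v_c+\eta_k\big(y_{t,i}+\bar V_{t,i+1}(\x_{t,i+1})+\Lambda_i\rho_{t,i}\big).
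\]
Since $\eta_1=1$, no initial value is needed. The weights $\eta_k^j=\eta_j\prod_{l=j+1}^k(1-\eta_l)$ sum to $1$ over $j\le k$. By~\cite[Lemma 4.1]{cjin}, they also satisfy
\[
\sum_{j\le k}(\eta_k^j)^2\le\frac{2K}k,\qquad \sum_{k\ge j}\eta_k^j=1+\frac1K.
\]

\emph{Optimism.} Given $\mathcal F_{t,i}$, the variable $\zeta_{t,i}=y_{t,i}+V_{i+1}(\x_{t,i+1})-A_i(\x_{t,i},a_{t,i})$ is centered and $(Q+K)$-sub-Gaussian. The cluster of $\x_{t,i}$ and its rank in that cluster are $\mathcal F_{t,i}$-measurable. Apply \eqref{eq:azuma} and take a union bound over the subtask, the opening round of the cluster and $k$. With probability at least $1-\delta$, the first $k$ rounds $t_1<\dots<t_k$ of every cluster satisfy $|\sum_j\eta_k^j\zeta_{t_j,i}|\le b(k)$.

Put $E_{t,i}=\bar V_{t,i}(\x_{t,i})-V_i(\x_{t,i})$, with $E_{t,K+1}=0$. A cluster of $(i,a)$ with $k$ members has
\[
v_c=\sum_{j\le k}\eta_k^j\big(A_i(\x_{t_j,i},a)+\zeta_{t_j,i}+E_{t_j,i+1}+\Lambda_i\rho_{t_j,i}\big).
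\]
Since $A_i(\cdot,a)$ is $\Lambda_i$-Lipschitz, for every $\x\in\mathcal X_i$,
\begin{equation}\label{eq:q}
\begin{aligned}
0&\le v_c+b(k)+\Lambda_i\|\x-\z_c\|-A_i(\x,a)-\sum_j\eta_k^jE_{t_j,i+1}\\
&\le2b(k)+2\Lambda_i\Big(\|\x-\z_c\|+\sum_j\eta_k^j\rho_{t_j,i}\Big).
\end{aligned}
\end{equation}
The left inequality gives $\bar A_{t,i}\ge A_i$ and $E_{t,i}\ge0$, by backward induction on $i$.

\emph{Summation.} Let $g_{t,i}=V_i(\x_{t,i})-A_i(\x_{t,i},a_{t,i})\ge0$. Then $E_{t,i}+g_{t,i}$ equals $\bar A_{t,i}-A_i$ at the chosen pair. If $\x_{t,i}$ opens a cluster, bound this quantity by $2K$. Otherwise apply \eqref{eq:q} to the cluster that $\x_{t,i}$ joins. Each past round receives total weight at most $1+1/K$. The terms $k^{-1/2}$ sum to at most $2\sqrt{M_iT}$ by Cauchy--Schwarz. Therefore
\[
\sum_t(E_{t,i}+g_{t,i})\le\Big(1+\frac1K\Big)\sum_tE_{t,i+1}+Z_i,
\]
where
\[
Z_i=2KM_i+8(Q+K)\sqrt{K\iota M_iT}+6\Lambda_i\sum_t\rho_{t,i}.
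\]
Multiply by $(1+1/K)^{i-1}\in[1,3]$ and sum over $i$. This gives $\sum_{t,i}g_{t,i}\le3\sum_iZ_i$.

Finally, telescoping the values within each round shows that
\[
R_T-\sum_{t,i}g_{t,i}=\sum_{t,i}\Big(\E\big[V_{i+1}(\x_{t,i+1})\mid\mathcal F_{t,i}\big]-V_{i+1}(\x_{t,i+1})\Big).
\]
The right side has $KT$ martingale differences, each $K$-sub-Gaussian. By \eqref{eq:azuma}, it is at most $K\sqrt{2KT\iota}$ with probability at least $1-\delta$. The theorem follows from \eqref{eq:clusters} and $M_i\le\sqrt{M_iT}$.\qed
\end{proof}

\end{document}
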